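# The overshoot of multivariate variable kernel estimates

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: Density estimation, variable kernel estimate, Breiman's estimate, Gibbs phenomenon, dimension-free bound.

*AMS 2020 subject classifications*: Primary 62G07; secondary 60F15, 52C17.

## ABSTRACT

Let $X_1,\dots,X_n$ be independent random vectors with a bounded density $f$ on $\mathbb R^d$, and let

$$f_n(x)=\frac1n\sum_{i=1}^n\frac1{H_{ni}^d}K\Big(\frac{X_i-x}{H_{ni}}\Big).$$

Here $H_{ni}$ is the $k$th-nearest-neighbour distance of $X_i$, $k/n\to0$, $k/\log n\to\infty$, and $K$ is a bounded mixture of uniform densities on balls centred at the origin. Although $K\ge0$, this estimate has a Gibbs phenomenon. We study the smallest constant $\Gamma_d(K)$ such that $\limsup_n\sup_x f_n(x)\le\Gamma_d(K)\|f\|_\infty$ almost surely for all such $f$ and $k$. The classical cone argument gives a bound that is exponential in $d$. We show that $\Gamma_d(K)$ is bounded by a universal constant. For the uniform kernel on the unit ball, it equals $1+\log2$ when $d=1$ and tends to $2$ as $d\to\infty$. For kernels vanishing outside the ball of radius $\frac12$, it equals $\int K(z)(1-\|z\|)^{-1}\,\mathrm dz$ in every dimension.

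## RÉSUMÉ

Soit $f_n$ l'estimateur à noyau variable d'une densité bornée $f$ sur $\mathbb R^d$, avec $k/n\to0$ et $k/\log n\to\infty$, le noyau $K$ étant un mélange borné de densités uniformes sur des boules centrées à l'origine. Nous montrons que la plus petite constante $\Gamma_d(K)$ telle que $\limsup_n\sup_x f_n(x)\le\Gamma_d(K)\|f\|_\infty$ presque sûrement, quels que soient $f$ et $k$, admet une borne universelle. Pour le noyau uniforme sur la boule unité, elle vaut $1+\log2$ si $d=1$ et tend vers $2$ quand $d\to\infty$. Nous la calculons en toute dimension lorsque $K$ s'annule hors de la boule de rayon $\frac12$.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be an independent sample from a density $f$ on $\mathbb R^d$. The *variable kernel estimate* of Breiman, Meisel, and Purcell (1977) is

$$f_n(x)=\frac1n\sum_{i=1}^n\frac1{H_{ni}^d}K\Big(\frac{X_i-x}{H_{ni}}\Big),\tag{1}$$

where $H_{ni}$ is the $k$th smallest of the Euclidean distances $\|X_j-X_i\|$, $j\ne i$. We call a density $K$ *regular* if $K(x)=L(\|x\|)$, where $L$ is nonincreasing and left-continuous and $L(0)=L(0+)<\infty$. Examples are the normal density and the uniform density $U_t$ on the closed ball $B(0,t)$. The class is closed under changes of scale, so a constant multiplier of $H_{ni}$ is allowed.

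Devroye and Penrod (1986) proved that $\sup_x|f_n(x)-f(x)|\to0$ almost surely when $f$ is uniformly continuous, $K$ is regular and vanishes outside $B(0,1)$, and

$$k/n\to0,\qquad k/\log n\to\infty.\tag{2}$$

We ask how high the estimate can rise when $f$ is only known to be bounded.

For the ordinary kernel estimate the question hardly arises, since the expected value of that estimate is an average of values of $f$. Under (2), the nearest-neighbour estimate of Loftsgaarden and Quesenberry (1965) does not exceed $\|f\|_\infty$ in the limit either. The estimate (1) is different. Take $f$ uniform on $[0,1]$, $K=U_1$ and $p=k/n\le\frac12$, and replace the sample by its distribution. The interval of probability $p$ centred at $y\le p/2$ has half-length $p-y$, so all these intervals end at the same point $p$. There the idealized estimate equals

$$\int_0^{p/2}\frac{\mathrm dy}{2(p-y)}+\int_{p/2}^{3p/2}\frac{\mathrm dy}{p}=1+\tfrac12\log2,$$

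however small $p$ is. Thus a jump of $f$ produces a spurious peak. In $\mathbb R^d$, a curved boundary can focus such peaks from all directions on one point.

Define the *overshoot constant* $\Gamma_d(K)$ as the smallest number such that

$$\limsup_{n\to\infty}\ \sup_xf_n(x)\le\Gamma_d(K)\,\|f\|_\infty\quad\text{a.s.}$$

for every bounded density $f$ and every sequence $k$ satisfying (2). Lemma 2 of Devroye and Penrod (1986), a cone argument in the manner of Stone (1977), says that no point lies in more than $Ak$ of the balls $B(X_i,H_{ni})$, where $A$ depends only on $d$. It gives $\Gamma_d(U_1)\le A$. The best $A$ is governed by the kissing number (Miller, Teng, Thurston, and Vavasis 1997) and grows exponentially with $d$.

We know of no better bound in the literature. Devroye (1985) and Devroye and Lugosi (2000) treat the $L_1$ error of variable kernel estimates, to which narrow peaks contribute little. Schäfer (1985) proves uniform consistency on the line under censoring. Terrell and Scott (1992) and Giné and Sang (2010) study variable bandwidths for smooth densities.

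It turns out that the dimension does almost no harm.

**THEOREM 1.** *There is a universal constant $C$ such that $\Gamma_d(K)\le C$ for all $d$ and all regular kernels $K$.*

**THEOREM 2.** *We have $\Gamma_1(U_1)=1+\log2$. If $K$ is regular and vanishes outside $B(0,\frac12)$, then for all $d$,*

$$\Gamma_d(K)=\int\frac{K(z)}{1-\|z\|}\,\mathrm dz .$$

**THEOREM 3.** *For fixed $t>0$,*

$$\lim_{d\to\infty}\Gamma_d(U_t)=\begin{cases}1/(1-t),&t\le\frac12,\\ 2,&t\ge\frac12.\end{cases}$$

*The supremum of $\Gamma_d(K)$ over all regular kernels vanishing outside $B(0,t)$ has the same limit.*

The upper bounds hold in a finite-sample form that is uniform in $f$. Let $v_d$ be the volume of the unit ball, and let $\lambda$ be Lebesgue measure divided by $v_d$. Call $(\nu,h)$ *admissible* if $\nu=g\lambda$ with $0\le g\le1$, and $h$ is a positive function such that

$$|h(x)-h(y)|\le\|x-y\|,\qquad \nu(B(y,h(y)))=1\qquad\text{for all }x,y.$$

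Note that necessarily $h\ge1$. Taking the supremum over all admissible pairs, put

$$G_d(K)=\sup\int h(y)^{-d}K(y/h(y))\,g(y)\,\mathrm dy .$$

**THEOREM 4.** *Let $K$ be regular and $\epsilon>0$. There is $\delta=\delta(d,K,\epsilon)>0$ such that, for all bounded densities $f$ and all $1\le k<n$,*

$$P\Big(\sup_xf_n(x)>\{G_d(K)+\epsilon\}\|f\|_\infty\Big)\le8(2n+1)^{d+1}e^{-\delta k}.\tag{3}$$

*In particular, $\Gamma_d(K)\le G_d(K)$. Theorems 1–3 remain true with $G_d$ in place of $\Gamma_d$.*

**REMARK 1.** By summing (3), we see that almost surely, for all large $n$, the bound holds simultaneously for all $k$ with $(d+4)\delta^{-1}\log n\le k<n$. Within this range, $k$ may depend upon the data in any way.

**REMARK 2.** The overlap of the balls really is exponential in $d$, even for samples from bounded densities. Take $p=(\sqrt3/2)^d$ in the construction of Lemma 8. Since $\lambda(B(0,1)\cap B(y,\|y\|))<p$ for $\|y\|\le1$, that construction gives points lying in about $(2/\sqrt3)^dk$ balls. The bounds above come instead from the sizes of the balls. Roughly, as $y$ moves away from $x$ through a region occupied by data, the radius of its ball can grow no faster than $\|y-x\|^{1/2}$. This leads to the constant $\int_0^\infty e^{-s/2}\,\mathrm ds=2$. To prove it, we show that faster growth forces the data to avoid certain angles as seen from $x$.

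**REMARK 3.** We have not determined the best $C$ in Theorem 1, or $\Gamma_d(U_1)$ for a fixed $d\ge2$. The normal kernel is covered by Theorems 1 and 4, but not by Theorem 3.

## 2. PROOFS

A regular kernel is a mixture $K=\int U_t\,\pi(\mathrm dt)$, where $\pi$ is a probability measure on $(0,\infty)$ and $\int t^{-d}\pi(\mathrm dt)=v_dL(0)<\infty$. For a measure $\nu$ and a positive continuous function $h$, put

$$J_t=J_t(\nu,h)=\int\{th(y)\}^{-d}\,I_{\|y\|\le th(y)}\,\nu(\mathrm dy),$$

where $I$ is the indicator function. Then $G_d(K)$ is the supremum of $\int J_t\,\pi(\mathrm dt)$ over admissible pairs.

**LEMMA 1.** *Suppose that for every $y$ the open ball with centre $y$ and radius $h(y)$ has $\nu$-measure at most one. Then, for $r>0$, the set $\{h\ge r\}$ contributes at most $2r^{-d}(4+1/t)^d$ to $J_t$.*

*Proof.* Let $Y=\{y:r\le h(y)<2r,\ \|y\|\le2tr\}$. By comparing volumes, a maximal subset of $Y$ with mutual distances at least $r$ has at most $(1+4t)^d$ points. The open balls of radius $r$ about these points cover $Y$, so $\nu(Y)\le(1+4t)^d$. On $Y$ the integrand is at most $(tr)^{-d}$. Now sum over $r,2r,4r,\dots$. Q.E.D.

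Until the end of Lemma 7, $(\nu,h)$ is admissible. Let $\sigma$ be the uniform probability measure on the unit sphere, and put $\kappa(\mathrm dy)=\|y\|^{-d}\nu(\mathrm dy)$. For a given $a>0$, we attach to each $y\ne0$ the coordinates

$$\theta=\frac y{\|y\|},\qquad s=d\log(a\|y\|),\qquad u=d\log\frac{h(y)}{a\|y\|}.$$

Then

$$\kappa=g\,\mathrm ds\,\sigma(\mathrm d\theta),\qquad\nu=a^{-d}e^s\kappa,\qquad h^d=e^{s+u}\ge1,\qquad J_{1/a}=\int_{u\ge0}e^{-u}\,\mathrm d\kappa.\tag{4}$$

Let $\ell(x,y)$ be the distance between $x/\|x\|$ and $y/\|y\|$, so that

$$\|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\,\|y\|\,\ell(x,y)^2.\tag{5}$$

**LEMMA 2.** *Let $t<1$ and $a=1/t$. Then*

$$J_t\le\int\frac{U_t(z)}{1-\|z\|}\,\mathrm dz\le\frac1{1-t},\qquad\kappa\{0\le u\le1\}\le\frac1{1-t}.$$

*Proof.* Fix $\theta$ and put $z(r)=r/h(r\theta)$. Since $r-th(r\theta)$ increases strictly to infinity, $\{z\le t\}$ is a bounded interval beginning at $0$. On it, $rz'/z=1-z\,\partial_rh\ge1-z$ almost everywhere. Thus $z$ is increasing there, and for measurable $\psi\ge0$,

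$$\int_{\|y\|\le th(y)}\psi\Big(\frac{\|y\|}{h(y)}\Big)\,\kappa(\mathrm dy)\le d\int_0^t\frac{\psi(z)}{z(1-z)}\,\mathrm dz .$$

Take first $\psi(z)=(z/t)^d$, and then the indicator of $[te^{-1/d},t]$. Q.E.D.

The next lemma says that if $h$ grows faster than $\|y\|^{1/2}$ along a ray, then an outer layer of $B(y,h(y))$ is nearly empty.

**LEMMA 3.** *Let $0<a<2$, $0<\epsilon\le1$, $0<q<1$ and $1-q\le a^2$. If $y\ne0$ satisfies $h(y)\ge a\|y\|$ and $h(qy)^2\le q^{1+\epsilon}h(y)^2$, then*

$$\nu\big\{x\in B(y,h(y)):\|x\|\|y\|\ell(x,y)^2>q^\epsilon h(y)^2\big\}\le h(y)^d\Big(1-\frac{a^2}4\Big)^{d/2}e^{-\epsilon qa^2d/4}.$$

*Proof.* Let $B=B(y,h(y))$ and $B'=B(qy,q^{(1+\epsilon)/2}h(y))$. By (5), the set in question lies in $B\setminus B'$. Since $\nu(B')\ge1=\nu(B)$,

$$\nu(B\setminus B')\le\nu(B'\setminus B)\le\lambda(B'\setminus B).$$

To bound this volume, take $\|y\|$ as the unit of length. Let $\alpha\ge a$ be the radius of $B$, and put $\Delta=1-q$. With $\xi=\langle y-x,y\rangle$, we have $\|x-qy\|^2=\|x-y\|^2-2\Delta\xi+\Delta^2$. Hence every $x\in B'\setminus B$ satisfies

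$$\xi>\xi_0:=\frac{\alpha^2(1-q^{1+\epsilon})}{2\Delta}+\frac\Delta2 .$$

From $q^\epsilon\le1-\epsilon\Delta$ we obtain $1-q^{1+\epsilon}\ge\Delta(1+\epsilon q)$. Therefore

$$\xi_0\ge\tfrac12\alpha^2(1+\epsilon q)+\tfrac12\Delta\ge\Delta.$$

For $x\in B'\setminus B$ it follows that

$$\begin{aligned}\|x-(1-\xi_0)y\|^2&=\|x-qy\|^2-2(\xi_0-\Delta)(\xi-\Delta)+(\xi_0-\Delta)^2\\&\le q^{1+\epsilon}\alpha^2-(\xi_0-\Delta)^2=\alpha^2-\xi_0^2 .\end{aligned}$$

Thus $\lambda(B'\setminus B)\le\lambda(B)(1-\xi_0^2/\alpha^2)_+^{d/2}$. Finally,

$$\Big(1-\frac{\xi_0^2}{\alpha^2}\Big)_+\le\Big(1-\frac{a^2}4-\frac{\epsilon qa^2}2\Big)_+\le\Big(1-\frac{a^2}4\Big)e^{-\epsilon qa^2/2}.\qquad\text{Q.E.D.}$$

We now need two facts about forbidden angles. Let $d\ge5$, and let $\phi$ be a measurable function from the unit sphere to $[0,1]$. Put

$$m=\int\phi\,\mathrm d\sigma,\qquad\Phi(x)=E\{\phi(\Theta)\phi(\Theta')\},\quad -1\le x\le1,$$

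where $(\Theta,\Theta')$ is a uniformly random rotation of a pair of unit vectors with inner product $x$. The first fact comes from the familiar device of averaging over copies of a finite configuration (cf. Larman and Rogers 1972).

**LEMMA 4.** *For $0\le x\le1$, $\Phi(x)\ge m^2-m/d$.*

*Proof.* There are $d$ unit vectors with all mutual inner products equal to $x$. For a random rotation $\Theta_1,\dots,\Theta_d$ of them,

$$d^2m^2\le E\Big\{\sum_i\phi(\Theta_i)\Big\}^2\le dm+d^2\Phi(x).\qquad\text{Q.E.D.}$$

The second belongs to the circle of theorems begun by Frankl and Wilson (1981) and Frankl and Rödl (1987). For related uses of spherical harmonics, see Bachoc, Nebe, de Oliveira Filho, and Vallentin (2009), Klartag and Regev (2011), and Guruswami and Li (2025). We need only a version for a narrow band of angles, which has a short proof.

**LEMMA 5.** *Fix $x_0\in[\frac12,1)$ and $c_1>0$. There is $c_2>0$ such that the following holds for all large $d$. If $V\subseteq[-x_0,x_0]$ is a closed interval of length at least $d^{-2}$ and $\int_V\Phi\le e^{-c_1d}$, then $m\le\exp(-c_2d/\log d)$.*

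*Proof.* All constants depend only on $x_0$ and $c_1$. By the Funk–Hecke formula and Laplace's integral for the Gegenbauer polynomials (Müller 1966),

$$\Phi(x)=\sum_{j\ge0}a_j\,E\big(x+iZ\sqrt{1-x^2}\big)^j .$$

Here $a_j\ge0$ is the squared norm of the component of $\phi$ of degree $j$, so that $\sum a_j\le1$, and $Z$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Let $F$ be the same sum with the expectations restricted to $|Z|\le\frac12$. On $[-1,1]$,

$$|F-\Phi|\le P(|Z|>\tfrac12)\le2e^{-(d-1)/8}.$$

For $|x|\le x_0$ and $|Z|\le\frac12$, the modulus of $x+iZ\sqrt{1-x^2}$ is bounded away from one. Hence $F$ is analytic, with $|F|\le1$, on an open rectangle $\Omega\supset[-x_0,x_0]$ in the complex plane that depends only on $x_0$. By Cauchy's estimate, $|F'|\le C_1$ on $[-x_0,x_0]$.

Let $M=\max_V|F|$. Then $|F|\ge M/2$ on a subinterval of $V$ of length $\frac12\min(d^{-2},M/C_1)$. Since $\int_V|F|$ is exponentially small, $M\le e^{-c_3d}$ for large $d$.

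Let $\mathcal G$ be the Green function of $\Omega$, and let $\omega(z)$ be the average of $\mathcal G(z,x)$ over $x\in V$. The function $\omega$ is continuous, is harmonic on $\Omega\setminus V$, and vanishes on $\partial\Omega$. It is at least $c_4>0$ on $[-x_0,x_0]$. It is everywhere at most $C_2\log d$, because $\mathcal G(z,x)\le\log(\operatorname{diam}\Omega/|z-x|)$. The maximum principle for subharmonic functions on $\Omega\setminus V$ gives

$$\log|F|+\frac{c_3d}{C_2\log d}\,\omega\le0\quad\text{on }\Omega .$$

Thus $\Phi\le\exp(-c_5d/\log d)$ on $[-x_0,x_0]$. Finally, $m^2=E\Phi(Y)$, where $Y$ is the inner product of two independent uniform unit vectors, and $P(|Y|>x_0)\le2e^{-d/8}$. Q.E.D.

The distance between two independent uniform unit vectors has density

$$\rho(\ell)=\beta_d\,\ell^{d-2}(1-\ell^2/4)^{(d-3)/2},\qquad0<\ell<2,\tag{6}$$

where $\beta_d/\sqrt d$ is bounded away from zero. The next lemma links $\Phi$ to $\nu$.

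**LEMMA 6.** *Let $D$ be a Borel subset of the shell $\{s_1\le s<s_1+w\}$, and let $T\subset(0,2)$ be an interval. Suppose that*

$$\nu\{x\in D:\ell(x,y)\in T\}\le M\qquad\text{for all }y\in D.\tag{7}$$

*Put $\phi(\theta)=w^{-1}\int gI_D\,\mathrm ds$, the integral being along the ray through $\theta$. Then $0\le\phi\le1$, $m=\kappa(D)/w$, and*

$$\int_T\Phi(1-\ell^2/2)\,\rho(\ell)\,\mathrm d\ell\le\frac{Mm\,a^de^{-s_1}}w .$$

*Proof.* If $\phi(\theta)>0$, the ray through $\theta$ meets $D$. By (4) and (7),

$$a^{-d}e^{s_1}w\int_{\|\theta-\theta'\|\in T}\phi(\theta')\,\sigma(\mathrm d\theta')\le M .$$

Multiply by $\phi(\theta)$ and integrate. Q.E.D.

**LEMMA 7.** *There is a universal constant $C_0$ such that $\kappa\{0\le u\le1\}\le C_0$ for all $d\ge5$, all $a>0$ and all admissible pairs.*

*Proof.* Here $c$ and $C$ denote universal positive constants. By Lemma 2 we may assume that $a<\frac43$. Let $E=\{0\le u\le1\}$, and put

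$$b=a\sqrt d,\qquad w=\min(1,b),\qquad e^{s_*}=\max(1,b)\,(1-a^2/4)^{-d/2}.$$

By convexity in $a^2$, we have

$$-\tfrac12\log(1-a^2/4)\le a^2/6,\qquad 0<a\le\tfrac43,\tag{8}$$

and therefore $0\le s_*\le\log^+b+b^2/6$. On $E$ we have $s\ge-1$. Lemma 1 with $r=e^2$ gives

$$\kappa(E\cap\{s\ge2d\})\le2e\{(4+a)/e^2\}^d\le2e .$$

*Part 1: one shell.* Let $T=[ae^{-3/d},ae^{-2/d}]$, which lies in $(0,\sqrt2)$. By (6),

$$\int_T\rho\ge c\,b^{-1}a^d(1-a^2/4)^{d/2}.$$

Hence, by Lemmas 4 and 6, every $D\subseteq\{s_1\le s<s_1+w\}$ satisfying (7) has

$$\kappa(D)\le w\big(d^{-1}+CMe^{s_*-s_1}\big).\tag{9}$$

If $x$ and $y$ lie in this shell and $\ell(x,y)\in T$, then (5) gives

$$\frac{\|x-y\|^2}{\|y\|^2}\le(e^{w/d}-1)^2+a^2e^{-3/d}\le a^2\Big(\frac2d+e^{-3/d}\Big)\le a^2.\tag{10}$$

Thus $x\in B(y,h(y))$ whenever $y\in E$.

*Part 2: the range $s_*\le s<2d$.* By (10), the intersection of $E$ with a shell satisfies (7) with $M=1$. Summing (9) over $s_1=s_*,s_*+w,\dots$, we obtain

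$$\kappa(E\cap\{s_*\le s<2d\})\le\frac{2d+1}d+\frac{Cw}{1-e^{-w}},$$

which is universally bounded.

*Part 3: the range $-1\le s<s_*$.* This range has $\kappa$-measure at most $1+s_*$, which is bounded if $b\le11$. So let $b>11$. Then $w=1$ and $1+s_*\le b^2/5$.

Call $y\in E\cap\{s<s_*\}$ *late* if $qy\in E$ for some $q=e^{-\tau/d}$ with $\tau\ge20$. On each ray, the points of $E\cap\{s<s_*\}$ that are not late lie in an $s$-interval of length $20$. They contribute at most $20$.

Let $y$ be late. Then $\tau\le1+s_*$, so $1-q\le a^2/5<\frac12$. Also,

$$h(qy)^2/h(y)^2\le e^{(2-2\tau)/d}\le q^{3/2}.$$

If $x$ lies in the same shell as $y$ and $\ell(x,y)\in T$, then $x\in B(y,h(y))$ by (10), and

$$\|x\|\|y\|\ell(x,y)^2\ge e^{-7/d}a^2\|y\|^2\ge e^{-9/d}h(y)^2>q^{1/2}h(y)^2 .$$

By Lemma 3 with $\epsilon=\frac12$, the late points of a shell therefore satisfy (7) with

$$M=e^{s_1+2}(1-a^2/4)^{d/2}e^{-b^2/16}.$$

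By (9), their measure is at most $d^{-1}+Cbe^{-b^2/16}$. There are at most $s_*+2\le b^2<2d$ shells to consider. The late points thus contribute at most $2+Cb^3e^{-b^2/16}$, which is bounded. Q.E.D.

All our lower bounds come from one construction. For $0<p<1$ and $\|y\|\le1$, let $h_p(y)$ be the unique radius for which $\lambda(B(0,1)\cap B(y,h_p(y)))=p$. Put

$$Q_t(p)=\int_{B(0,1)}\{th_p(y)\}^{-d}\,I_{\|y\|<th_p(y)}\,\lambda(\mathrm dy).$$

**LEMMA 8.** *For regular $K$ and $0<p<1$, $\Gamma_d(K)\ge\int Q_t(p)\,\pi(\mathrm dt)$.*

*Proof.* Take any sequence $k$ satisfying (2). Choose $n_1<n_2<\cdots$ such that the numbers $m_j=k_{n_j}/(pn_j)$ have sum less than one, and let $m_0=1-\sum_{j\ge1}m_j$. Choose balls $B_j$, $j\ge0$, with centres $x_j$, with $\lambda(B_j)=m_j$, and at mutual distances greater than $2$. Let $f=1/v_d$ on their union and $f=0$ elsewhere.

Let $n=n_j$ and $j\to\infty$. The number $N$ of observations in $B_j$ is binomial with mean $nm_j=k/p$, so $k/N\to p$ in probability. When $N>k$, the $k$ nearest neighbours of each of these observations lie in $B_j$. Map $B_j$ onto $B(0,1)$, and let $Y_i,H_i$, $1\le i\le N$, be the rescaled observations and their radii. Then

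$$\frac{f_n(x_j)}{\|f\|_\infty}\ge\frac{v_d}{nm_j}\sum_{i=1}^NH_i^{-d}K(Y_i/H_i).\tag{11}$$

Given $N$, the $Y_i$ are independent and uniform. The distance from $y$ to the $(k+1)$st nearest $Y_i$ tends to $h_p(y)$ in probability. It does so uniformly on $B(0,1)$, since these functions of $y$ are 1-Lipschitz.

Fix $\gamma>1$. Since $h_p\ge p^{1/d}$, with probability tending to one all the summands in (11) are at least $\{\gamma h_p(Y_i)\}^{-d}K(\gamma Y_i/h_p(Y_i))$. Events whose probabilities tend to one almost surely occur infinitely often. By the weak law of large numbers, the upper limit of (11) is therefore almost surely at least

$$\int\!\!\int_{B(0,1)}\{\gamma th_p(y)\}^{-d}I_{\gamma\|y\|\le th_p(y)}\,\lambda(\mathrm dy)\,\pi(\mathrm dt).$$

Let $\gamma\downarrow1$. Q.E.D.

*Proof of Theorem 4.* Let $\mu$ be the distribution of $X_1$ and $\mu_n$ the empirical measure. Balls have Vapnik–Chervonenkis dimension $d+1$. We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). They state that for $\zeta>0$, outside an event of probability at most $8(2n+1)^{d+1}e^{-n\zeta^2/4}$, every closed ball $B$ satisfies

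$$|\mu_n(B)-\mu(B)|\le\zeta\max\{\mu(B),\mu_n(B)\}^{1/2}.$$

The same then holds for open balls. With $\zeta=\eta\sqrt{k/n}$, $\nu=n\mu/k$ and $\tilde\nu=n\mu_n/k$, this reads

$$|\tilde\nu(B)-\nu(B)|\le\eta\max\{\nu(B),\tilde\nu(B)\}^{1/2}.\tag{12}$$

We claim that for some $\eta\in(0,\frac12]$ depending only on $d,K,\epsilon$, the conditions (12) and $k\ge1/\eta$ imply $\sup f_n\le\{G_d(K)+\epsilon\}\|f\|_\infty$. This gives (3) with $\delta=\eta^2/4$, the bound being trivial for $k<1/\eta$.

Suppose the claim is false. Then there is a sequence of densities, integers $k$, samples and points $x$, indexed by $j$, for which (12) holds with $\eta_j\to0$ and the conclusion fails at $x$. Translate and rescale so that $x=0$ and $v_d\|f\|_\infty=k/n$. Then $\nu_j=g_j\lambda$ with $0\le g_j\le1$.

Let $h_j(y)$ be the distance from $y$ to the $(k+1)$st nearest observation. This function is 1-Lipschitz and equals $H_{ni}$ at $X_i$. Thus

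$$\frac{f_n(0)}{\|f\|_\infty}=\int J_t(\tilde\nu_j,h_j)\,\pi(\mathrm dt)>G_d(K)+\epsilon.\tag{13}$$

The ball $B(y,h_j(y))$ has $\tilde\nu_j$-measure at least one, and its interior has measure at most one. By (12),

$$1-\eta_j\le\nu_j(B(y,h_j(y)))\le(1-\eta_j)^{-1}.\tag{14}$$

In particular $h_j\ge\frac12$. Lemma 1 now bounds $J_t(\tilde\nu_j,h_j)$ by the $\pi$-integrable function $2^{d+1}(4+1/t)^d$.

If $\|y\|\le th_j(y)$, then $h_j(y)\ge h_j(0)/(1+t)$. Hence, if $h_j(0)\to\infty$ along a subsequence, Lemma 1 and dominated convergence contradict (13). So $h_j(0)$ is bounded. Passing to a subsequence, we may assume that $h_j\to h$ locally uniformly and $g_j\to g$ in the weak-star topology of $L_\infty$. By (14), $\nu=g\lambda$ and $h$ form an admissible pair. By (12), $\tilde\nu_j(B)\to\nu(B)$ for every ball. Since a locally finite measure on $\mathbb R^d$ is determined by its values on balls, $\tilde\nu_j\to\nu$ vaguely.

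Fix $t$, $r$ and $\gamma>1$. For large $j$, the integrand of $J_t(\tilde\nu_j,h_j)$ on $\{h_j<r\}$ is at most

$$\gamma\{th(y)\}^{-d}I_{\|y\|\le\min\{\gamma th(y),\,tr\}},$$

which is upper semicontinuous with compact support. The set $\{h_j\ge r\}$ is controlled by Lemma 1. Letting $j\to\infty$, then $\gamma\downarrow1$, and then $r\to\infty$, we find that $\limsup_jJ_t(\tilde\nu_j,h_j)\le J_t(\nu,h)$. The reverse Fatou lemma contradicts (13), and the claim follows.

The inequality $\Gamma_d\le G_d$ follows from (2), (3) and the Borel–Cantelli lemma. The last assertion of the theorem holds because all upper bounds below are proved for $G_d$ and all lower bounds for $\Gamma_d$. Q.E.D.

*Proof of Theorem 1.* It suffices to bound $J_t$ over all admissible pairs, all $t$ and all $d$. For $d\le4$, use Lemma 2 when $t\le\frac12$, and Lemma 1 with $r=1$ otherwise.

Let $d\ge5$ and $a=1/t$. The measure $\kappa$ does not depend on $a$. Applying Lemma 7 with $ae^{i/d}$ in place of $a$, we obtain

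$$\kappa\{i\le u\le i+1\}\le C_0,\qquad i\ge0.\tag{15}$$

By (4), $J_t\le C_0\sum_{i\ge0}e^{-i}\le2C_0$. Q.E.D.

*Proof of Theorem 2.* Let $d=1$ and $K=U_1$. For an admissible pair, put $Y=\{y\ge0:y\le h(y)\}$. If $y\in Y$, then $[0,y]\subseteq B(y,h(y))$. Hence $\nu(Y)\le1$, that is, $\int_Yg\,\mathrm dy\le2$. Since $g\le1$ and $h(y)\ge\max(1,y)$ on $Y$, the positive half-line contributes to $J_1$ at most

$$\frac12\int_0^2\frac{\mathrm dy}{\max(1,y)}=\frac{1+\log2}2.$$

The same holds for the negative half-line.

Conversely, for $p>\frac12$ we have $h_p(y)=\max(p,|y|+2p-1)>|y|$. As $p\downarrow\frac12$,

$$Q_1(p)\to\int_0^1\frac{\mathrm dy}{\max(\frac12,y)}=1+\log2,$$

and Lemma 8 applies.

Now let $K$ vanish outside $B(0,\frac12)$, so that $\pi$ is concentrated on $(0,\frac12]$. The upper bound follows from Lemma 2. As $p\uparrow1$, $h_p(y)\to1+\|y\|$. Since $t/(1-t)\le1$, Fatou's lemma and the substitution $z=y/(1+\|y\|)$ give

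$$\liminf_{p\uparrow1}Q_t(p)\ge\int_{\|y\|<t/(1-t)}\frac{\lambda(\mathrm dy)}{t^d(1+\|y\|)^d}=\int\frac{U_t(z)}{1-\|z\|}\,\mathrm dz .$$

Integrate with respect to $\pi$, using Fatou's lemma again, and apply Lemma 8. Q.E.D.

*Proof of Theorem 3.* For $t\le\frac12$ the result follows from Theorem 2, because the norm of a random vector with density $U_t$ tends to $t$ in probability. Let $t>\frac12$.

*Part 1: the lower bound.* Put $a=1/t<2$ and fix a unit vector $\theta$. Take $p=\lambda(B(0,1)\cap B(\theta,a))$ and write $h(r)=h_p(r\theta)$, so that $h(1)=a$. For a unit vector $\theta'$, the point $r\theta-h(r)\theta'$ lies in $B(0,1)$ if and only if

$$\langle\theta,\theta'\rangle\ge x(r):=\frac{r^2+h(r)^2-1}{2rh(r)} .$$

Differentiating the constant volume of $B(0,1)\cap B(r\theta,h(r))$, we obtain, for $r$ near $1$,

$$h'(r)=E\{Y\mid Y\ge x(r)\},$$

where $Y$ has density proportional to $(1-x^2)^{(d-3)/2}$ on $[-1,1]$.

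Let $d\to\infty$ with $1-r=O(1/d)$. Since $h$ is 1-Lipschitz, $x(r)\to a/2\in(0,1)$, and hence $h'(r)\to a/2$, uniformly in such $r$. For fixed $\tau>0$ and $r=e^{-\tau/d}$, this gives

$$th(r)=1-\frac{\tau+o(1)}{2d},$$

which exceeds $r$ for large $d$. By Fatou's lemma,

$$\liminf_{d\to\infty}Q_t(p)\ge\int_0^\infty e^{\tau/2}e^{-\tau}\,\mathrm d\tau=2.$$

Lemma 8 gives $\liminf\Gamma_d(U_t)\ge2$.

*Part 2: reduction of the upper bound.* Fix $t_0\in(\frac12,t)$. For $t'\le t_0$, Lemma 2 gives $J_{t'}\le1/(1-t_0)$, and this tends to $2$ as $t_0\downarrow\frac12$. It therefore suffices to prove that $J_{1/a}\le2+o(1)$, uniformly over admissible pairs and over $a\in[1/t,1/t_0]\subset(0,2)$.

Fix $\delta\in(0,\frac14)$ and a positive integer $\Lambda$. Below, $d$ is large, and $c,C$ are positive constants depending only on $t,t_0,\delta,\Lambda$. By (15), the set $\{u>\Lambda\}$ contributes at most $2C_0e^{-\Lambda}$ to $J_{1/a}$. By Lemma 1, the set $\{u\ge0,\ s>2d\}$ contributes at most $2(6/e^2)^d=o(1)$. Since $s+u\ge0$, there remains

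$$R=\{0\le u\le\Lambda,\ -\Lambda\le s\le2d\}.$$

Call $y\in R$ *far* if $a<1$ and $s\ge a^2d/2$. Call it *steep* if it is not far and there is $q=e^{-\tau/d}$, with $\tau\ge\delta$, such that

$$qy\in R,\qquad u(qy)\le u(y)+(\tfrac12-\delta)\tau .$$

Call all other points of $R$ *good*.

Fix a ray and a residue class of $s$ modulo $\delta$. Number the good points in this class $j=0,1,\dots$, starting from the outermost. Since none is steep, the $j$th has $u\ge j\delta(\frac12-\delta)$. Summing over $j$ and integrating over residues and rays, we see that the good points contribute at most

$$\frac{\delta}{1-\exp\{-\delta(\frac12-\delta)\}}.\tag{16}$$

*Part 3: far and steep points.* We first show that every far or steep $y$ satisfies

$$\nu\big\{x\in B(y,h(y)):\|x\|\|y\|\ell(x,y)^2>e^{-2\delta^2/d}h(y)^2\big\}\le h(y)^d\Big(1-\frac{a^2}4\Big)^{d/2}e^{-cd}.\tag{17}$$

If $y$ is far, the left side is at most one, while $h(y)^d(1-a^2/4)^{d/2}\ge e^{a^2d/3}$ by (8).

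If $y$ is steep, then $h(qy)^2\le q^{1+2\delta}h(y)^2$ and $e^{-3}\le q\le e^{-\delta/d}$. Moreover $1-q\le a^2$. This is clear for $a\ge1$, and for $a<1$ it follows from $\tau\le a^2d/2+\Lambda$. Lemma 3 with $\epsilon=2\delta$ gives (17).

Put $w=\delta^2/5$ and cover $R$ by $O(d)$ cells of the form $\{s_1\le s<s_1+w,\ u_1\le u<u_1+w\}$, with $0\le u_1\le\Lambda$. Let $D$ be the set of far or steep points in one cell, and put

$$a_1=ae^{u_1/d},\qquad T=[a_1e^{-2w/d},\,a_1e^{-w/d}].$$

If $x,y\in D$ and $\ell(x,y)\in T$, then for large $d$, by (5),

$$\|x-y\|^2\le\{(e^{w/d}-1)^2+a_1^2e^{-w/d}\}\|y\|^2\le a_1^2\|y\|^2\le h(y)^2 .$$

Also,

$$\|x\|\|y\|\ell(x,y)^2\ge e^{-5w/d}a_1^2\|y\|^2\ge e^{-7w/d}h(y)^2>e^{-2\delta^2/d}h(y)^2 .$$

By (17), $D$ satisfies (7) with $M=Ce^{s_1}(1-a^2/4)^{d/2}e^{-cd}$.

On $T$ we have $\ell=a+O(1/d)$, so $\rho(\ell)\ge ca^d(1-a^2/4)^{d/2}$ by (6). Lemma 6 therefore yields

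$$\int_T\Phi(1-\ell^2/2)\,\mathrm d\ell\le Ce^{-cd}.$$

The image of $T$ under $\ell\mapsto1-\ell^2/2$ has length at least $c/d$ and lies in a fixed compact subset of $(-1,1)$. By Lemma 5, $\kappa(D)\le\exp(-cd/\log d)$. As there are $O(d)$ cells, the far and steep points contribute $o(1)$.

We conclude that $J_{1/a}$ is at most the sum of (16), $2C_0e^{-\Lambda}$, and a term that tends to zero uniformly. Let $d\to\infty$, then $\Lambda\to\infty$ and $\delta\to0$. The quantity (16) tends to $2$. Q.E.D.
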